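# Non-parametric estimation of a superlinear drift for a jump diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary jump diffusion is observed at times $0,\Delta,\dots,n\Delta$, with $n\Delta\to\infty$ and $n\Delta^2\le1$. Its drift has smoothness $\alpha$ on a compact interval and is of order $-x|x|^{q-1}$ at infinity. The jumps are centred, and their unknown Lévy measure has a moment of order $p\ge2$. We show that the steepness of the drift at infinity limits the accuracy with which it can be estimated on the interval: the minimax squared risk is at least of order
$$(n\Delta)^{-2\alpha/(2\alpha+1)}+n^{-2(p-1)/(p+q-1)}.$$
We construct an estimator, adaptive in $\alpha$, which attains this rate if $q\le3p+3$, and for every $q$ if $n\Delta^{3/2}\le1$. The least-squares estimator does not attain it in general.

## 1 Introduction

Let $X$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+dL_t, \tag{1}$$
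where $W$ is a Brownian motion and $L$ is an independent centred pure jump Lévy process with Lévy measure $\nu$. We observe $x_k=X_{k\Delta}$ for $0\le k\le n$, in the framework
$$T:=n\Delta\to\infty,\qquad n\Delta^2\le1 .$$
The triple $(b,\sigma,\nu)$ is unknown, and we want to estimate $b$ on $A=[0,1]$.

For diffusions, a drift of smoothness $\alpha$ can be estimated with squared risk $T^{-2\alpha/(2\alpha+1)}$ (Hoffmann, 1999; Comte et al., 2007). Schmisser (2014) obtains the same rate with jumps, and so do Noguchi and Ogihara (2026), up to logarithms, in several dimensions. Both allow a state-dependent jump coefficient, and both require a globally Lipschitz drift. Dexheimer (2023) needs only three moments of $\nu$, but observes the whole path. Mies (2021) treats symmetric jumps and drifts of linear growth. In the parametric theory, the jumps are not compensated (Gloter et al., 2018) or their law is known (Amorino and Gloter, 2020).

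One of the models simulated by Schmisser has a cubic drift and falls outside her assumptions. One entry of its risk table is $2\cdot10^{96}$, and she names the failure of the Lipschitz condition as a possible cause. This raises a question which does not seem to have been studied. *Can the behaviour of $b$ far from $A$ affect the rate at which $b$ can be estimated on $A$?*

It can, although a steeper drift improves both the moments and the mixing of $X$. Suppose that $|b(x)|$ is of order $|x|^q$. After a jump of size $y$, the process stays at a height of order $y$ for a time $y^{1-q}$. If $\nu$ has $p$ moments, at most about $ny^{-(p+q-1)}$ observations fall at that height. So the sizes of jumps beyond $y=n^{1/(p+q-1)}$ are erased before they are recorded, even when such jumps are numerous. Since $L$ is centred, they can still contribute $y^{1-p}$ to $b$.

We first show that least squares loses the jumps beyond the level $\Delta^{-1/(q-1)}$. Its risk contains a term $\Delta^{2(p-1)/(q-1)}$, so Schmisser's remainder $\Delta$ survives exactly when $q\le2p-1$ (Theorem 2).

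We then recover the contribution of the jumps between the two levels (Theorems 3 and 4). This requires estimating $b$ at heights which the process crosses in much less than one sampling interval. We do so by following the descent for several steps and applying the chain rule backwards. Finally, we prove the lower bound (Theorem 5).

Recovering a vector field from iterates of its flow is classical (Szekeres, 1958), and our slope estimator is the two-group estimator of Wald (1940). The gain of $q-1$ moments produced by a steep drift is also known (Samorodnitsky and Grigoriu, 2003; Kulik and Pavlyukevich, 2021).

Section 2 states the assumptions. Sections 3 and 4 contain the results, and Section 5 gives examples. The proofs are in Sections 6 and 7.

## 2 Assumptions

### 2.1 Assumptions on the model

Fix $p\ge2$, $q>1$, $\alpha\ge1$ and $K\ge2$, and set $r=q-1$.

**A1.** The function $b$ is locally Lipschitz, its Hölder norm satisfies $\|b\|_{C^\alpha(A)}\le K$, and $-K(1+|x|)^r\le b'(x)\le K$ almost everywhere. On $\{|x|\ge K\}$, $b$ is $C^2$ and
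$$\operatorname{sgn}(x)\,b(x)\le-|x|^q/K,\qquad |b''(x)|\le K|x|^{r-1}.$$

**A2.** The function $\sigma$ is $K$-Lipschitz, $1/K\le\sigma\le K$, and $\int(z^2+|z|^p)\,\nu(dz)\le K$.

In particular, $|b(x)|\le K(1+|x|)^q$. Every polynomial of odd degree $q$ with negative leading coefficient satisfies A1 for some $K$. We impose neither symmetry nor a bound on the Blumenthal–Getoor index.

Throughout, $n$ is large enough. The constants $c$, $C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p,q,\alpha,K$ and on the fixed ingredients $d,\psi,\kappa$ of the estimators. We write $P_t$ for the transition kernel and $\phi_t$ for the flow of $\dot x=b(x)$.

**Proposition 1.** *Under A1–A2, equation (1) has a unique non-explosive solution and a unique invariant law $\pi$. Moreover:*

*(a) $\sup_x\|P_t(x,\cdot)-\pi\|_{TV}\lesssim e^{-ct}$.*

*(b) For $x\in A$ and $t\ge0$,*
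$$\mathbb E_x|X_t-x|^p+\int_0^t\mathbb E_x|X_s-x|^{p+r}ds\lesssim t .$$
*The law $\pi$ has a density bounded by $C$, and $\pi(|x|^{p+r})\lesssim1$, $\pi(b)=0$.*

*(c) For $t\le1$ and all $x\in\mathbb R$, $\mathbb E_x(X_t-\phi_t(x))^2\lesssim t$. The map $x\mapsto\mathbb E_xX_t$ is $C$-Lipschitz. If $|\phi_t(x)|\ge2K$, then $|\mathbb E_xX_t-\phi_t(x)|\lesssim t$.*

As in Schmisser (2014), we add the following assumption.

**A3.** The process is stationary, and the density of $\pi$ is at least $1/K$ on $A$.

Let $\Theta$ be the set of triples $(b,\sigma,\nu)$ satisfying A1–A3.

### 2.2 Assumptions on the approximation spaces

Fix an integer $d\ge\alpha-1$. Let $S_m$ be the space of piecewise polynomials of degree at most $d$ on $2^m$ equal subintervals of $A$, extended by zero outside $A$. Its dimension is $D_m=(d+1)2^m$. We use the collection $\mathscr M_n=\{m:2^m\le T^{1/3}\}$.

We write $\|\cdot\|$ for the norm of $L^2(A)$, and set
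$$\|t\|_n^2=\frac1n\sum_{k<n}t^2(x_k)\mathbf 1_A(x_k).$$
Every $t\in S_m$ satisfies $\|t\|_\infty^2\lesssim D_m\|t\|^2$. The uniform distance on $A$ from $b$ to $S_m$ is $O(D_m^{-\alpha})$.

## 3 Least-squares estimator of the drift

Set $\delta_k=x_{k+1}-x_k$, and let $[f]_K=(f\wedge K)\vee(-K)$. Schmisser's first estimator is
$$\hat b_m=\arg\min_{t\in S_m}\frac1n\sum_{k<n}\big(\delta_k/\Delta-t(x_k)\big)^2 .$$

**Theorem 2.** *(i) For $m\in\mathscr M_n$,*
$$\sup_\Theta\mathbb E\|[\hat b_m]_K-b\|^2\lesssim D_m^{-2\alpha}+\frac{D_m}T+\Delta+\Delta^{2(p-1)/(q-1)} .$$
*(ii) If $q>2p-1$ and $K$ is large enough, then for every data-driven choice $\hat m$,*
$$\sup_\Theta\mathbb E\|\hat b_{\hat m}-b\|_n^2\gtrsim\Delta^{2(p-1)/(q-1)} .$$

## 4 Corrected estimator of the drift

Fix a smooth, odd, compactly supported function $\psi$ with $\psi(z)=z$ on $[-1,1]$. Truncating the increments by $\psi$ removes the large jumps but leaves their compensator. The target then becomes
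$$g=b-\mu,\qquad\text{where}\quad\mu=\int(z-\psi(z))\,\nu(dz).$$
Let $(\hat m,\hat g)$ minimise
$$\frac1n\sum_{k<n}\big(\psi(\delta_k)/\Delta-t(x_k)\big)^2+\kappa\frac{D_m}T$$
over $m\in\mathscr M_n$ and $t\in S_m$.

It remains to estimate $\mu$. Since $\pi(b)=0$, we have $\mu=-\pi(g)$, so we need a proxy for the drift at each observed point.

**Levels.** Set
$$H=\min\Big\{T^{\frac1{2p-2}},\ n^{\frac1{p+r}},\ \big(n\Delta^{-3-2/r}\big)^{\frac1{p+3r}}\Big\},\qquad \rho=H^{1-p},\qquad \ell_0=\rho^{-1/(p+r)} .$$
Note that $\rho\ge T^{-1/2}\ge\sqrt\Delta$.

If $\Delta H^r\le1$, set $\ell=H$. Otherwise $H^r>1/\Delta\ge T\ge H^{2p-2}$, so that $r>2p-2$, and we define $\ell<H$ by
$$\Delta\,\ell^{\,r+1-p}=\rho .$$
In both cases $\ell_0\le\ell$ and $\Delta\ell^r\le1$.

**Cells.** For each $y=2^i\ell<H$ with $i\ge0$, set
$$h=h(y)=(y/H)^{p-1},\qquad j=\lceil1/h\rceil,\qquad w=y/(8j).$$
Cut $[y,2y)$ into $8j$ cells $I=[z,z+w)$. Attach to each cell the interval $I^-=[z-4w,z-w)$. On the negative half-line, use the mirror images of these sets. The cells cover $\{\ell\le|x|<H'\}$, where $H\le H'<2H$. If $\ell=H$, there are no cells and $H'=H$.

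Let $N=\lfloor n/2\rfloor$. For $J\in\{I,I^-\}$, let $\bar x^J_i$ be the mean of $x_{k+i}$ over the indices $k<N$ with $x_k\in J$. The identity $b(x)=b(\phi_t(x))/\phi_t'(x)$ suggests the estimator
$$\hat b_I=\frac{\bar x^I_{j+1}-\bar x^I_j}{\Delta}\cdot\frac{\bar x^I_0-\bar x^{I^-}_0}{\bar x^I_j-\bar x^{I^-}_j}. \tag{2}$$
We clip it at $\pm K(1+2y)^q$, and set it to $0$ if it is undefined. Finally, let
$$\hat\mu=-\frac1N\sum_{k<N}V_k,\qquad 
V_k=\begin{cases}\psi(\delta_k)/\Delta&\text{if }|x_k|<\ell_0,\\ \delta_k/\Delta&\text{if }\ell_0\le|x_k|<\ell,\\ \hat b_I&\text{if }x_k\text{ lies in the cell }I,\\ 0&\text{if }|x_k|\ge H'.\end{cases}$$

**Theorem 3 (Risk of the correction).**
$$\sup_\Theta\mathbb E(\hat\mu-\mu)^2\lesssim\rho^2+\frac{\ln^2T}T.$$

**Theorem 4 (Risk of the adaptive corrected estimator).** *Let $\kappa$ be large enough, depending only on $p,q,K,d,\psi$. Then $\tilde b=[\hat g+\hat\mu]_K$ satisfies*
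$$\sup_\Theta\mathbb E\|\tilde b-b\|^2\lesssim T^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{2(p-1)}{p+r}}+\big(n\Delta^{-3-2/r}\big)^{-\frac{2(p-1)}{p+3r}} .$$
*The same bound holds for the norm $\|\cdot\|_n$.*

The estimator uses $p$, $q$ and $K$, but not $\alpha$.

**Theorem 5 (Lower bound).** *If $K$ is large enough, then*
$$\inf_{\check b}\sup_\Theta\mathbb E\|\check b-b\|^2\gtrsim T^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{2(p-1)}{p+r}},$$
*where the infimum is over all estimators based on $x_0,\dots,x_n$.*

The third term in Theorem 4 is at most the second exactly when $n^{2r/(p+r)}\Delta^{3+2/r}\le1$. This holds if $n\Delta^{3/2}\le1$. Since $n\le\Delta^{-2}$, it also holds if $r^2\le(3p+2)r+2p$. We obtain the following.

**Corollary 6.** *Let $K$ be large enough. If $q\le3p+3$, or if $n\Delta^{3/2}\le1$, then*
$$\inf_{\check b}\sup_\Theta\mathbb E\|\check b-b\|^2\asymp(n\Delta)^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{2(p-1)}{p+q-1}},$$
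*and $\tilde b$ attains this rate.*

When $q>3p+3$ and $n^{-2/3}<\Delta\le n^{-1/2}$, both bounds remain valid but they may differ. We do not determine the minimax rate where they do.

**Remark 7.** The loss concerns only the constant $\mu$. It disappears if $\nu$ is known, or known to be symmetric. It also disappears if the whole path is observed, since $\mu$ is then estimated from the jumps with variance $O(1/T)$.

## 5 Examples

Take $\Delta=1/T$. The table shows the term which is added to $T^{-2\alpha/(2\alpha+1)}$.

| $p$ | $q$ | least squares | corrected estimator (optimal) |
|---|---|---|---|
| 2 | 3 | $T^{-1}$ | $T^{-1}$ |
| 2 | 5 | $T^{-1/2}$ | $T^{-2/3}$ |
| 4 | 9 | $T^{-3/4}$ | $T^{-1}$ |
| 4 | 13 | $T^{-1/2}$ | $T^{-3/4}$ |

Least squares keeps the diffusion rate for all $\alpha$ if and only if $q\le2p-1$. That rate is attainable for all $\alpha$ if and only if $q\le3p-3$. Under Schmisser's fourth-moment assumption, these thresholds are $7$ and $9$. Under finite variance alone, the cubic drift is exactly critical.

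Her simulated model has $q=3$ and Laplace jumps, so no loss occurs there. This points to her other explanation of the value $2\cdot10^{96}$, the Euler scheme, which is known to diverge for superlinear drifts (Hutzenthaler et al., 2011).

## 6 Proofs

We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. The generator is
$$\mathcal Lf(x)=b(x)f'(x)+\tfrac12\sigma^2(x)f''(x)+\int\big(f(x+z)-f(x)-zf'(x)\big)\nu(dz).$$
The next three lemmas are proved in Section 7.

**Lemma 8.** *For $y\ge1$, set $U(y)=1+y^{-r}/\Delta$. Then*
$$\sup_x\sum_{0\le k\le1/\Delta}\mathbb P_x(|x_k|\ge y)\lesssim U(y). \tag{3}$$
*If $|f|\le1$ and $f$ vanishes on $(-y,y)$, then*
$$\operatorname{Var}\sum_{k<N}f(x_k)\lesssim N\,U(y)\,\pi(|f|). \tag{4}$$
*Without the support condition, (4) holds with $U(1)$.*

**Lemma 9.** *There is an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\lesssim1/T$ on which $\|t\|_n\asymp\|t\|$ for all $t\in S_m$ and $m\in\mathscr M_n$.*

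**Lemma 10.** *Suppose that $\sigma=1$, $\nu(\mathbb R)\le1$, and A1–A2 hold with a constant $K_1$. Then the density of $\pi$ is bounded below on $A$ by a positive constant depending only on $K_1,p,q$.*

All the examples in the lower bounds satisfy the hypotheses of Lemma 10 with $K_1=K_1(p,q,\alpha)$. They therefore belong to $\Theta$ when $K$ is large. They are built from a fixed smooth, odd, non-increasing function $b_*$ equal to $-x|x|^r$ for $|x|\ge1$.

We also use two facts about the flow. For $0<t\le1$, A1 gives
$$|\phi_t(x)-x|\lesssim t(1+|x|)^q,\qquad\sup_x|\phi_t(x)|\lesssim t^{-1/r}. \tag{5}$$

Suppose that $|x|^q\le\Delta^{-1/2}$. By (5) and Proposition 1(c), $\mathbb E_x(X_s-x)^2\lesssim\Delta$ for $s\le\Delta$. The function $\mathcal L[\psi(\cdot-x)]$ equals $b(x)-\mu$ at $x$, and it is Lipschitz with constant $C(1+|x|)^q$. Dynkin's formula therefore gives
$$\big|\Delta^{-1}\mathbb E_x\psi(\delta_0)-b(x)+\mu\big|\lesssim(1+|x|)^q\sqrt\Delta,\qquad\mathbb E_x\psi^2(\delta_0)\lesssim\Delta. \tag{6}$$

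### 6.1 Proof of Theorem 2

Set $a=(p-1)/r$ and $b_\Delta(x)=\mathbb E_x\delta_0/\Delta$.

**Upper bound.** For $x\in A$,
$$|b_\Delta(x)-b(x)|\lesssim\frac1\Delta\int_0^\Delta\mathbb E_x\big(|X_s-x|+|X_s-x|^q\big)ds .$$
The first term is $O(\sqrt\Delta)$. If $q\le p$, so is the second, because $|u|^q\le|u|+|u|^p$. If $q>p$, write $q=ap+(1-a)(p+r)$. Hölder's inequality and Proposition 1(b) then bound the second term by $C\Delta^{-1}(\Delta^2)^a\Delta^{1-a}$. Hence
$$\sup_A|b_\Delta-b|\lesssim\sqrt\Delta+\Delta^a. \tag{7}$$

The variables $\epsilon_k=\delta_k-\Delta b_\Delta(x_k)$ are martingale differences with conditional variance $O(\Delta)$. Set $\zeta(t)=T^{-1}\sum_{k<n}t(x_k)\epsilon_k$. Expanding in an orthonormal basis gives
$$\mathbb E\sup_{t\in S_m,\|t\|=1}\zeta^2(t)\lesssim D_m/T.$$
Let $b_m\in S_m$ be a best uniform approximation of $b$ on $A$. Since $\hat b_m$ is an orthogonal projection for $\|\cdot\|_n$, we have on $\Omega_n$
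$$\|\hat b_m-b_m\|\lesssim\sup_A|b_\Delta-b_m|+\sup_{t\in S_m,\|t\|=1}|\zeta(t)| .$$
After clipping, $\Omega_n^c$ contributes $O(1/T)$ to the risk. This proves (i).

**Lower bound.** Here $a<1/2$ and $r>2$. Take $b=b_*$, $\sigma=1$, and let $\nu$ put mass $\lambda=y^{-p}$ at $y=C_1\Delta^{-1/r}$. Between jumps, $X$ is a diffusion with drift $b_*-\lambda y$.

Start from $x\in A$. Given that no jump occurs in $[0,\Delta]$, the mean increment is
$$\Delta(b(x)-\lambda y)+O(\Delta^{3/2}).$$
This follows from (7) applied with $\nu=0$, for which $p$ can be taken as large as we like.

Given that the last jump occurs at time $\Delta-s$, the mean of $|\delta_0|$ is at most $Cs^{-1/r}$, by (5) and Proposition 1(c). So the paths with a jump contribute at most $C\lambda\Delta^{1-1/r}$ to $\mathbb E_x\delta_0$, with $C$ independent of $C_1$. For $C_1$ large, we obtain on $A$
$$b_\Delta-b\le-\lambda y\,(1-C/C_1)+O(\sqrt\Delta)\le-c\Delta^a .$$

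Every $S_m$ contains $\mathbf 1_A$. The corresponding normal equation and the Cauchy–Schwarz inequality give
$$\|\hat b_{\hat m}-b\|_n\ge\Big|\frac1n\sum_{k<n}\mathbf 1_A(x_k)\big(\delta_k/\Delta-b(x_k)\big)\Big| .$$
The expectation of the right-hand side is at least $c\Delta^a\pi(A)$. Jensen's inequality gives (ii). ∎

### 6.2 Proof of Theorem 3

Write $\pi_N(f)=N^{-1}\sum_{k<N}f(x_k)$.

**Step 1: empirical means.** Let $|f(x)|\lesssim(1+|x|)^q\mathbf 1_{|x|<2H}$. Split $f$ over $\{|x|<1\}$ and the $O(\ln T)$ sets $\{y\le|x|<2y\}$, for $y=1,2,4,\dots$ below $2H$. By (4) and $\pi(|x|\ge y)\lesssim y^{-p-r}$,
$$\|\pi_N(f)-\pi(f)\|_2\lesssim\sum_y\Big(\sqrt{y^{r+2-p}/n}+\sqrt{y^{2-p}/T}\Big)\lesssim\rho+\frac{\ln T}{\sqrt T}. \tag{8}$$
Indeed, if $r+2>p$, the first sum is geometric and $H^{r+2-p}/n\le\rho^2$. Otherwise each of its terms is at most $T^{-1/2}$.

**Step 2: the two lower zones.** For $|x|<\ell_0$ we can use (6), since $\ell_0^q\le1/\rho\le\Delta^{-1/2}$. For $\ell_0\le|x|<\ell$, Proposition 1(c), (5) and the bound on $b'$ give
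$$\Delta^{-1}\mathbb E_x\delta_0=b(x)+O(1+\Delta|x|^{2r+1}),\qquad\operatorname{Var}_x\delta_0\lesssim\Delta .$$
Therefore
$$-\hat\mu=\pi_N(f_0)+\pi_N(f_1)+\mathcal M+\mathcal E,\qquad f_0=b\,\mathbf 1_{|x|<H'}-\mu\,\mathbf 1_{|x|<\ell_0}.$$
Here $\mathcal M$ is a mean of martingale differences with $\|\mathcal M\|_2\lesssim T^{-1/2}$, and
$$|f_1(x)|\lesssim\sqrt\Delta(1+|x|)^q\mathbf 1_{|x|<\ell_0}+(1+\Delta|x|^{2r+1})\mathbf 1_{\ell_0\le|x|<\ell},$$
$$\mathcal E=\frac1N\sum_I\sum_{k<N}\mathbf 1_I(x_k)\big(\hat b_I-b(x_k)\big).$$

From $\pi(b)=0$ and $\pi(|x|^{p+r})\lesssim1$, we get
$$|\pi(f_0)+\mu|\lesssim H^{1-p}+\ell_0^{-p-r}=2\rho,$$
$$\pi(|f_1|)\lesssim\sqrt\Delta+\ell_0^{-p-r}+\Delta\max(1,\ell^{r+1-p})\lesssim\rho .$$
Since $\Delta\ell^r\le1$, the bound (8) applies to both $f_0$ and $f_1$.

It remains to prove that $\|\mathcal E\|_2\lesssim\rho$. We may assume that $\Delta H^r>1$. By symmetry, we treat only the positive cells.

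**Step 3: relations between the levels.** By the definition of $\ell$, we have $h(y)\le\Delta y^r$ on $[\ell,H]$, with equality at $\ell$. We claim that
$$\ell^2\ge H,\qquad T\,h(\ell)^3\ge\ell^{\,p}. \tag{9}$$

Write $T\rho=H^\beta$, $\rho/\Delta=H^{\beta'}$ and $\ell=H^\gamma$. Then $\beta'\ge\beta\ge p-1\ge1$. The inequality $n\ge H^{p+r}$ reads $r+1-p\le\beta+\beta'-1$. Hence
$$\gamma=\frac{\beta'}{r+1-p}\ge\frac{\beta'}{\beta+\beta'-1}\ge\frac\beta{2\beta-1}>\frac12 .$$
This is the first claim. For the second, the logarithm in base $H$ of $Th(\ell)^3\ell^{-p}$ equals
$$\beta-2(p-1)+(2p-3)\gamma\ \ge\ \frac{2(\beta-1)(\beta-p+1)}{2\beta-1}\ \ge\ 0 .$$

In particular, $h^3\ge1/T\ge\Delta$ on $[\ell,H]$. So $j\Delta\to0$ uniformly, and (2) uses only available observations. Also,
$$\Delta^2y^r\le h^4\quad\text{on }[\ell,H]. \tag{10}$$
Both sides are monomials in $y$, so it is enough to check the endpoints. At $\ell$, (10) reads $\Delta\le h^3$. At $H$, it follows from $H^r\le n\le\Delta^{-2}$.

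**Step 4: deterministic error in one cell.** Fix $I=[z,z+w)\subset[y,2y)$. Let $I^*=[z-4w,z+w]$, which is contained in $[y/2,2y]$. For $x\ge K$, define
$$\tau(x)=\int_x^\infty\frac{dx'}{|b(x')|}\asymp x^{-r}.$$
Then $\tau(\phi_t(x))=\tau(x)+t$ as long as the flow stays above $K$. Since $y^{-r}\le\Delta/h\le j\Delta$, it follows that
$$\phi_{j\Delta}(z)\asymp(j\Delta)^{-1/r}\to\infty,\qquad v:=|b(\phi_{j\Delta}(z))|\asymp(h/\Delta)^{1+1/r}.$$

The oscillation of $\tau$ on $I^*$ is $O(hy^{-r})=O(\Delta)$. So the points $\phi_t(x)$, for $x\in I^*$ and $j\Delta\le t\le(j+1)\Delta$, lie on a piece of orbit of duration $O(\Delta)$. Its height is of order $(j\Delta)^{-1/r}$.

Along an orbit, the time derivative of $\ln|b|$ is $b'$, which is $O(1/(j\Delta))$ on this piece. Hence $|b|=v(1+O(h))$ there. Also $b=b(z)(1+O(h))$ on $I^*$. Thus, for $x\in I^*$,
$$\phi_{j\Delta}'(x)=\frac{b(\phi_{j\Delta}(x))}{b(x)}=\frac v{|b(z)|}(1+O(h)),$$
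$$\phi_{(j+1)\Delta}(x)-\phi_{j\Delta}(x)=-\Delta v\,(1+O(h)).$$

Let $e^J_i$ be the mean of $x_{k+i}-\phi_{i\Delta}(x_k)$ over the indices $k<N$ with $x_k\in J$. Set
$$E_I=|e^I_j|+|e^I_{j+1}|+|e^{I^-}_j|,$$
with $E_I=\infty$ if $I$ or $I^-$ is not visited. Averaging over visits to $I$, and over pairs of visits to $I$ and $I^-$, we obtain
$$\bar x^I_{j+1}-\bar x^I_j=-\Delta v\,(1+O(h))+O(E_I),$$
$$\bar x^I_j-\bar x^{I^-}_j=(\bar x^I_0-\bar x^{I^-}_0)\frac v{|b(z)|}(1+O(h))+O(E_I).$$

We have $\bar x^I_0-\bar x^{I^-}_0\ge w$. So both leading terms are at least $cs$ in absolute value, where $s=hy^{-r}v$. Consequently,
$$\sup_{x\in I}|\hat b_I-b(x)|\lesssim y^q\big(h+\min(1,E_I/s)\big). \tag{11}$$
When $h+E_I/s$ is below a small constant, (11) follows from the two expansions. Otherwise it follows from the clipping.

**Step 5: stochastic error in one cell.** We first show that
$$\pi(I^-)\ge\pi(I)/2. \tag{12}$$
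Choose $t$ with $\phi_t(z+w)=z-2w$, so that $t\lesssim wy^{-q}$. Since $0<\phi_t'\le e^{Kt}\le3/2$, we have $\phi_t(I)\subset[z-7w/2,z-2w]$. By Proposition 1(c), for $x\in I$,
$$\mathbb P_x(X_t\notin I^-)\lesssim\frac t{w^2}\lesssim\frac1{hy^{q+1}}\le\frac1y,$$
where we used $hy^q=\rho y^{p+r}\ge1$. The invariance $\pi=\pi P_t$ now gives (12).

Let $J\in\{I,I^-\}$ and $U=U(y)$. Let $N_J$ be the number of indices $k<N$ with $x_k\in J$, and set $n_J=N\pi(J)$. We may assume that $n_I>0$. By (4),
$$\|N_J-n_J\|_2^2\lesssim Un_J.$$
By Chebyshev's inequality and (12), the event $G=\{N_I\ge n_I/2,\ N_{I^-}\ge n_{I^-}/2\}$ satisfies $\mathbb P(G^c)\lesssim U/n_I$.

Let $M_i(x)=\mathbb E_xx_i$. For $i\in\{j,j+1\}$, write
$$x_{k+i}-M_i(x_k)=\sum_{l=k}^{k+i-1}\big(M_{k+i-l-1}(x_{l+1})-M_{k+i-l}(x_l)\big).$$
By Proposition 1(c), each term is centred given $x_0,\dots,x_l$ and has conditional variance $O(\Delta)$.

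Sum over the visits $k<N$ to $J$, and group the terms by $l$. This gives martingale differences with conditional variance $O(\Delta c_l^2)$, where $c_l$ counts the visits in $(l-i,l]$. By (3) and the Markov property, $\mathbb Ec_l^2\lesssim jU\pi(J)$. Hence
$$\Big\|\sum_{k<N}\mathbf 1_J(x_k)\big(x_{k+i}-M_i(x_k)\big)\Big\|_2^2\lesssim j\Delta\,Un_J .$$
Moreover, $|M_i-\phi_{i\Delta}|\lesssim j\Delta$ on $J$, and $j\Delta\lesssim hs$ by (10). Therefore
$$\|E_I\mathbf 1_G\|_2\lesssim hs+\sqrt{j\Delta\,U/n_I}.$$
Writing $N_I=n_I+(N_I-n_I)$ and treating $G$ and $G^c$ separately, we obtain
$$\big\|N_I\big(h+\min(1,E_I/s)\big)\big\|_2\lesssim hn_I+\sqrt{Un_I}\,\big(1+\sqrt{j\Delta}/s\big). \tag{13}$$

**Step 6: summation.** Define the following monomials in $y$:
$$u=\frac{y^{-r}}\Delta,\qquad Q=\frac{y^{p+r}}{nh^3},\qquad Q'=\Big(\frac\Delta h\Big)^{3+2/r}\frac{y^{2r}}{h^2}.$$
Then $U=1+u$ and $Q'\asymp j\Delta/s^2$. Apply (11), (13) and the Cauchy–Schwarz inequality to the $8j$ cells of $[y,2y)$. Their contribution to $\|\mathcal E\|_2$ is at most a constant times
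$$\rho\,y^{p+r}\pi([y,2y))+\rho\sqrt{Q(1+u)(1+Q')}. \tag{14}$$
The first terms sum to $O(\rho)$ over $y=2^i\ell$. We bound the four monomials under the root separately.

- $Q$ has exponent $r+3-2p>1$, and $Q(H)\le1$. So $Q\le y/H$.
- $uQ=y^p/(Th^3)$ has exponent $3-2p\le-1$, and is at most $1$ at $\ell$ by (9). So $uQ\le\ell/y$.
- At $H$, we have $u\le1$ and $QQ'=\Delta^{3+2/r}H^{p+3r}/n\le1$. At $\ell$, we have $Q\le uQ\le1$ and $Q'=\Delta h^{-3}\ell^{-2}\le1/H$. So $QQ'$ and $uQQ'$ are at most $y/H$ at both endpoints, and hence on $[\ell,H]$.

The second terms in (14) are thus bounded by two geometric series, and they sum to $O(\rho)$. ∎

### 6.3 Proof of Theorem 4

We follow the model selection argument of Comte et al. (2007), using the following inequality.

**Result 11 (Freedman, 1975).** *Let $(\eta_k)$ be martingale differences bounded by $B$, and let $\Sigma$ be the sum of their conditional variances. Then, for $v,x>0$,*
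$$\mathbb P\Big(\Big|\sum_k\eta_k\Big|\ge\sqrt{2vx}+2Bx,\ \Sigma\le v\Big)\le2e^{-x}.$$

By (6), for $x_k\in A$,
$$\psi(\delta_k)/\Delta=g(x_k)+O(\sqrt\Delta)+\epsilon_k/\Delta,$$
where the $\epsilon_k$ are bounded martingale differences with conditional variance $O(\Delta)$. Set $\zeta(t)=T^{-1}\sum_{k<n}t(x_k)\epsilon_k$.

The unit sphere of $S_m$ has a $1/2$-net with at most $5^{D_m}$ points. Apply Result 11 to each of them, with $B=C\sqrt{D_m}$, $v=CT$ and $x=2D_m+2\ln T$. Note that $xD_m\lesssim T$. We obtain an event $\Omega_n'\subset\Omega_n$, of probability $1-O(1/T)$, on which
$$\zeta^2(t)\le C_0\|t\|_n^2\,\frac{D_m+\ln T}T\qquad\text{for all }t\in S_m,\ m\in\mathscr M_n.$$

Let $g_m\in S_m$ be a best uniform approximation of $g$ on $A$. The definition of $\hat g$ gives
$$\|\hat g-g\|_n^2\le\|g_m-g\|_n^2+2\zeta(\hat g-g_m)+C\sqrt\Delta\,\|\hat g-g_m\|_n+\kappa\frac{D_m-D_{\hat m}}T .$$
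On $\Omega_n'$,
$$2|\zeta(\hat g-g_m)|\le\tfrac18\|\hat g-g_m\|_n^2+8C_0\frac{D_m+D_{\hat m}+\ln T}T.$$
For $\kappa\ge8C_0$, it follows that on $\Omega_n'$
$$\|\hat g-g_m\|_n^2\lesssim D_m^{-2\alpha}+\frac{D_m+\ln T}T.$$
By Lemma 9, the same bound holds for $\|\cdot\|$.

Choose $D_m\asymp T^{1/(2\alpha+1)}$ and add the bound of Theorem 3. After clipping, the complement of $\Omega_n'$ contributes $O(1/T)$. ∎

### 6.4 Proof of Theorem 5

In the models below, $\sigma=1$. By Lemma 10, $\pi$ dominates a fixed multiple of the uniform law on $A$. The stationary risk is therefore at least a constant times the risk with $X_0$ uniform on $A$. We work with this initial law. The law of $X_t$ is then at most $C\pi$ for every $t$.

**Step 1: the usual term.** Take $\nu=0$ and $D=\lceil T^{1/(2\alpha+1)}\rceil$. Let $\chi\ne0$ be smooth and supported in $(0,1)$, and set
$$b_\omega(x)=b_*(x)+D^{-\alpha}\sum_{l=0}^{D-1}\omega_l\,\chi(Dx-l),\qquad\omega\in\{0,1\}^D.$$
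By Girsanov's theorem and the boundedness of the density of $\pi$, the Kullback divergence between neighbouring vertices is at most $CTD^{-2\alpha-1}\le C$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega$ has maximal expected Hamming loss at least $De^{-C}/4$. Each wrong coordinate costs $cD^{-2\alpha-1}$, so the risk is at least $cD^{-2\alpha}$.

**Step 2: two jump sizes.** Set
$$y=n^{1/(p+r)},\qquad\lambda=y^{-p}/2,\qquad\theta=y^{-r},$$
so that $n\lambda\theta=1/2$. Fix a smooth non-decreasing function $F$ on $(0,\infty)$, equal to $1$ on $[1/2,3]$ and to $s^q$ outside $[1/3,4]$. Define
$$a(x)=b_*(x)\ \text{ for }x\le y/4,\qquad a(x)=-y^qF(x/y)\ \text{ for }x>y/4.$$

For $i=1,2$, let $\nu_i$ put mass $\lambda$ at $iy$, and set $b_i=a+i\lambda y$. Both models satisfy A1–A2 uniformly in $n$. Model $i$, with law $\mathbb P_i$, reads
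$$dX_t=a(X_t)\,dt+dW_t+iy\,d\mathcal N_t,$$
where $\mathcal N$ is a Poisson process of rate $\lambda$.

We have $\|b_2-b_1\|=y^{1-p}/2$. By the two-point method, it is enough to prove that the laws of the two samples are within total variation distance $1/2+o(1)$.

**Step 3: a coupling by time shift.** Let $s_1<s_2<\dots$ be the jump times of $\mathcal N$, and set $\mathcal N_t=0$ for $t<0$. Let $X$ solve
$$dX_t=a(X_t)\,dt+dW_t+y\,d\mathcal N_{t-\theta}.$$
Its law is $\mathbb P_1$ conditioned on having no jump in $[0,\theta]$. So it is within $\lambda\theta$ of $\mathbb P_1$ in total variation, and $\sup_t\mathbb E|X_t|^{p+r}\lesssim1$. Define
$$\tilde X_t=X_t+\sum_l\big(2y-y^q(t-s_l)\big)\mathbf 1_{s_l\le t<s_l+\theta}.$$
The samples of $X$ and $\tilde X$ agree unless an observation time falls in one of the windows $[s_l,s_l+\theta)$. This has probability at most $n\lambda\theta=1/2$.

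The process $\tilde X$ jumps by $2y$ at $s_l$. It is continuous at $s_l+\theta$, where the added term drops by $y$ and $X$ jumps by $y$. With $J_t=\mathcal N_t-\mathcal N_{t-\theta}$, we get
$$d\tilde X_t=\big(a(\tilde X_t)+e_t\big)dt+dW_t+2y\,d\mathcal N_t,\qquad e_t=a(X_t)-y^qJ_t-a(\tilde X_t).$$
The process $e$ is adapted and vanishes outside the windows.

**Step 4: removing $e$.** Let $R=T^{1/(p+r)}=o(y)$. Let $G$ be the event that, for every $s_l\le T$:

- $|X_{s_l}|\le R$;
- no other jump time of $\mathcal N$ lies within $\theta$ of $s_l$;
- the oscillation of $W$ on $[s_l,s_l+\theta]$ is at most $1$.

Since $\lambda\theta T=\Delta/2$,
$$\mathbb P(G^c)\lesssim\lambda T\big(R^{-p-r}+\lambda\theta+\theta\big)\to0.$$

On $G$, the process $X$ does not jump inside a window. Since $xa(x)\le0$, it satisfies $|X_t|\le R+1$ there. Hence $J_t=1$ and $\tilde X_t\in[y/2,3y]$, which gives $e_t=a(X_t)$. As $J_t$ is independent of $X_t$,
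$$\mathbb E\Big[\mathbf 1_G\int_0^Te_t^2\,dt\Big]\le\lambda\theta\int_0^T\mathbb E\big[a^2(X_t)\mathbf 1_{|X_t|\le R+1}\big]dt\lesssim\Delta\big(1+R^{r+2-p}\big).$$
This tends to $0$, because $\Delta\le1/T$ and $r+2-p<p+r$. So $\int_0^Te_t^2dt\to0$ in probability.

Fix $\eta>0$, and replace $e$ by $0$ once this integral reaches $\eta$. This changes the solution with probability $o(1)$. By Girsanov's theorem and Pinsker's inequality, the law of the modified solution is within $\sqrt\eta/2$ of $\mathbb P_2$. Since $\eta$ is arbitrary, the law of $\tilde X$ is within $o(1)$ of $\mathbb P_2$. Together with Step 3, this gives the bound $1/2+o(1)$. ∎

## 7 Auxiliary proofs

### 7.1 Proof of Proposition 1

**Moments.** The coefficients are locally Lipschitz, so a unique solution exists up to explosion. For $x\in A$, A1–A2 and Taylor's formula give
$$\mathcal L|\cdot-x|^p\le C-c|\cdot-x|^{p+r}.$$
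Itô's formula with localisation yields non-explosion and the first inequality of (b).

**Proof of (c).** Write $\phi_s=\phi_s(x)$ and $Z_s=X_s-\phi_s$. Let $B_s=\{|Z_s|\ge C_1(1+|\phi_s|)\}$. For $C_1$ large, A1 gives
$$Z_s\big(b(\phi_s+Z_s)-b(\phi_s)\big)\le KZ_s^2-c|Z_s|^{q+1}\mathbf 1_{B_s}.$$
By Itô's formula and Gronwall's lemma, for $t\le1$,
$$\mathbb EZ_t^2+\int_0^t\mathbb E\big[|Z_s|^{q+1}\mathbf 1_{B_s}\big]ds\lesssim t. \tag{15}$$
In the same way, two solutions driven by the same noise satisfy $\mathbb E(X_t-X_t')^2\lesssim(x-x')^2$. This gives the Lipschitz property.

Suppose that $|\phi_t|\ge2K$. Then $|\phi_s|\ge2K$ for all $s\le t$. Set
$$R_s=b(\phi_s+Z_s)-b(\phi_s)-b'(\phi_s)Z_s.$$
Use the bound on $b''$ when $|Z_s|\le|\phi_s|/2$, and the growth bounds otherwise. This gives
$$|R_s|\lesssim|\phi_s|^{r-1}Z_s^2+|Z_s|^{q+1}\mathbf 1_{B_s}.$$
A change of variable shows that $\int_0^t|\phi_s|^{r-1}ds\le K\int_{2K}^\infty u^{-2}du$. So $\int_0^t\mathbb E|R_s|\,ds\lesssim t$ by (15). Finally,
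$$\mathbb EZ_t=\int_0^t\exp\Big(\int_s^tb'(\phi_u)du\Big)\,\mathbb ER_s\,ds.$$
Since $b'\le K$, this is $O(t)$.

**Proof of (a).** We use the reflection coupling of Lindvall and Rogers (1986). Drive two solutions by $(W,L)$ and $(-W,L)$. Their difference $Y$ is continuous. By (5) and (c), $\mathbb E|Y_1|\le C$ for all starting points.

Suppose that $Y_1>0$, the other case being symmetric. Until $Y$ vanishes,
$$e^{-K(t-1)}Y_t\le Y_1+M_t,$$
where $M$ is a continuous martingale started from $0$ at time $1$, with $\langle M\rangle_2\ge c$. Representing $M$ as a time-changed Brownian motion, we see that the solutions meet before time $2$ with probability at least $c$.

Hence $\|P_2(x,\cdot)-P_2(x',\cdot)\|_{TV}\le1-c$ for all $x,x'$. This contraction gives the existence and uniqueness of $\pi$, and (a).

**End of the proof of (b).** Divide the first inequality of (b) by $t$ and let $t\to\infty$. This gives $\pi(|x|^{p+r})\lesssim1$. Since $q\le p+r$, we can take stationary expectations in (1), which gives $\pi(b)=0$.

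Let $\varphi\ge0$ be continuous and compactly supported. Choose $f$ with $f''=\varphi$ and $0\le f'\le\int\varphi$. By convexity, the jump part of $\mathcal Lf$ is non-negative. So $\pi(\mathcal Lf)=0$ implies
$$\pi(\sigma^2\varphi)\le2\pi(|b|)\int\varphi,$$
and $\pi$ has a bounded density. ∎

### 7.2 Proof of Lemma 8

The bound (3) is trivial for bounded $y$, so let $y$ be large. Fix a bounded non-decreasing $C^2$ function $F$ with $F=0$ on $[0,1/4]$ and $F'(s)=s^{-q}$ for $s\ge1/2$. The function $f(x)=y^{-r}F(|x|/y)$ satisfies
$$\mathcal Lf\le-c\,\mathbf 1_{|x|\ge y/2}+Cy^{-r-2}.$$
By Dynkin's formula,
$$\sup_x\int_0^2\mathbb P_x(|X_t|\ge y/2)\,dt\lesssim y^{-r}.$$

Suppose that $|x|\ge y$ and $t\le cy^{-r}$. Then $|\phi_t(x)|\ge3y/4$, so $\mathbb P_x(|X_t|\ge y/2)\ge1/2$ by Proposition 1(c). By the Markov property at each time $k\Delta$, the integral above is at least
$$\tfrac12\min(\Delta,cy^{-r})\sum_{k\le1/\Delta}\mathbb P_x(|x_k|\ge y).$$
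This proves (3).

For (4), split any partial sum $\sum_{i\le l}(P_{i\Delta}f-\pi(f))$ into blocks of at most $\lfloor1/\Delta\rfloor+1$ terms. The block of rank $k\ge0$ has the form $P_t\Phi-\pi(\Phi)$, with $t\ge k$ and, by (3), $\|\Phi\|_\infty\lesssim U(y)$. By Proposition 1(a), the partial sums are therefore uniformly $O(U(y))$. Summing the covariances gives (4). Without the support condition, use $\|\Phi\|_\infty\le U(1)$. ∎

### 7.3 Proof of Lemma 9

Let $f$ be bounded, and consider the Doob martingale of $n^{-1}\sum_{k<n}f(x_k)$ along integer times. It has $O(T)$ increments. By Proposition 1(a), each is $O(\|f\|_\infty/T)$. Azuma's inequality bounds the probability of a deviation $\eta$ from $\pi(f)$ by $2\exp(-c\eta^2T/\|f\|_\infty^2)$.

In the local Legendre basis of the largest space $S_m$, the empirical Gram matrix is block diagonal, with blocks of size $d+1$. It has $O(T^{1/3})$ non-zero entries, each the empirical mean of a function bounded by $CT^{1/3}$. The eigenvalues of its expectation lie in $[1/K,C]$. A union bound with a small fixed $\eta$ concludes the proof. ∎

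### 7.4 Proof of Lemma 10

By Proposition 1(b), $\pi([-R,R])\ge1/2$ for some constant $R\ge1$. With probability at least $e^{-1}$, no jump occurs during $[0,1]$. On that event, $X$ is a unit diffusion whose drift $b-\int z\,\nu(dz)$ is uniformly bounded and Lipschitz on $[-2R,2R]$.

By Girsanov's and Itô's formulae, its transition density at time $1$ is at least a constant times that of Brownian motion killed at $\pm2R$. The latter is bounded below on $[-R,R]\times A$. The invariance $\pi=\pi P_1$ concludes the proof. ∎
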